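Claude

*Autonomous unpublished manuscript*

UDC 519.853.62

# SLIDING WITH A DERIVATIVE-FREE SUMMAND OF SMALL HESSIAN TRACE: A FOURTH-ROOT LAW IN HIGH DIMENSION

**Abstract.** We minimize a sum $f+g$ of convex $L$-smooth functions on $\mathbb R^d$. The function $f$ is $\mu$-strongly convex and has a gradient oracle. The function $g$ is accessible only through exact values or directional derivatives, and $\operatorname{tr}\nabla^2g\le\mu d$. Let $\kappa=L/\mu$ be large, and let $d$ exceed a fixed power of $\kappa$. We give a randomized method that makes $\tilde O(d\kappa^{1/4})$ calls to $g$, in place of the known $\tilde O(d\kappa^{1/2})$. It uses $\tilde O(\kappa^{O(1)})$ gradients of $f$, independently of $d$. Conversely, every randomized method that uses at most $d/(C\kappa)$ gradients of $f$ needs $\Omega(d\kappa^{1/4})$ calls to $g$.

## 1. Introduction

In data analysis the terms of an objective are often accessed in different ways. For example, a regularizer can be differentiated while the data term can only be evaluated. Gradient sliding [3, 4] aims to call each oracle only as often as its own term requires. The note [1] combined sliding with variance reduction and observed that the inner method may also be a coordinate or derivative-free method. This was carried out in [2]. If $f$ is $L_f$-smooth and $g$ has coordinate smoothness constants $\beta\ge L_f$, then $\tilde O(\sqrt{L_f/\mu})$ gradients of $f$ and $\tilde O(d\sqrt{\beta/\mu})$ partial derivatives of $g$ suffice. Here $\tilde O$ hides logarithmic factors. For nonsmooth $g$, see [6].

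The condition $\beta\ge L_f$ excludes the case in which scalar oracles are most useful. When $\beta\le\mu$, the function $g+\frac\mu2\|x\|^2$ is minimized in $\tilde O(d)$ calls, whatever its global smoothness constant [5]. For related bounds in terms of the Hessian trace, see [7]. If both $f$ and $g$ are only $L$-smooth, however, the technique of [1, 2] gives $\tilde O(d\sqrt\kappa)$ calls, the same as assembling full gradients. We know of no better estimate with a dimension-free number of gradients of $f$. Lower bounds for exact function values were obtained recently in [8, 9]. The second paper also treats mixed oracles for saddle-point problems, and leaves the trade-off between the two budgets open there.

In Section 2 we show that, for $\operatorname{tr}\nabla^2g\le\mu d$, large $d$ and at most $d/(C\kappa)$ gradients of $f$, the correct number of calls to $g$ is $d\kappa^{1/4}$ up to logarithms. So the known estimate can be improved polynomially, but complete separation of the two complexities is impossible. Section 3 treats merely convex problems and generalized linear models.

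The method draws on Hessian-driven damping [12], the log-Laplace construction of the entropic barrier [13], and the primal-dual view of acceleration [17]. It also uses synchronous coupling of Langevin dynamics [15] and the idea of counting sampling noise as part of the Langevin noise [16]. The lower bound uses an alternating chain as in [10] and a wall in the spirit of [11], together with a masking of the chain by a hidden subspace.

## 2. Main results

Consider the problem
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d}.\tag{1}$$
Both functions are convex with $L$-Lipschitz gradients in the Euclidean norm, and $f$ is $\mu$-strongly convex. We assume $\operatorname{tr}\nabla^2g\le\beta d$ almost everywhere, where $\mu\le\beta\le L$. This holds, for example, if all coordinate smoothness constants of $g$ are at most $\beta$. Let $\kappa=L/\mu\ge2$.

A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *scalar call* returns $g(x)$ and $\langle\nabla g(x),e\rangle$ for any chosen $x$ and $e$. Given $x^0$ and $\Delta\ge F(x^0)-F^*$, a method *has accuracy* $\varepsilon$ if its output satisfies $\mathbb EF(\hat x)-F^*\le\varepsilon\Delta$.

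Below, $C$ denotes absolute constants and $\xi$ a standard Gaussian vector. If $G$ has a Lipschitz gradient and $\operatorname{tr}\nabla^2G\le\vartheta$, the heat equation gives
$$\mathbb EG(x+\sigma\xi)\le G(x)+\sigma^2\vartheta/2.\tag{2}$$
We also use Hargé's theorem [14]: if $\zeta$ has density proportional to $e^{-U/\eta}$ with $U$ 1-strongly convex, then for every convex $\varphi$
$$\mathbb E\varphi(\zeta-\mathbb E\zeta)\le\mathbb E\varphi(\sqrt\eta\,\xi).\tag{3}$$
In particular, $\operatorname{Cov}\zeta\preceq\eta I$.

### The upper bound

Move $\frac\mu4\|x\|^2$ from $f$ to $g$ and multiply by $2/\mu$. Until Theorem 1 we may thus assume that both functions are 1-strongly convex, with $L$ and $\beta$ standing for $3\kappa$ and $3\beta/\mu$. Put
$$T=20(\beta L)^{1/4},\qquad\tau=1/T,\qquad\omega=2/(T+2),\qquad\ell=1+\ln L.$$

Gradient estimates built from random directions carry isotropic noise. By (2) this noise does little harm to $g$, but it may harm $f$ greatly. We therefore minimize a smoothed function in which the effect of the noise on $f$ is already included.

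**Smoothing.** Let $h=f+\frac T2\|\cdot\|^2$. For $\eta>0$ define
$$\Psi_\eta(v)=\eta\ln\int e^{(\langle v,x\rangle-h(x))/\eta}dx,\qquad f_\eta=\Psi_\eta^*-\tfrac T2\|\cdot\|^2+\tfrac{\eta d}2\ln\tfrac{2\pi\eta}{T+1}.$$
The vector $\nabla\Psi_\eta(v)$ is the mean of the density proportional to the integrand. Set
$$\delta_t=(T+L+1)^2\Delta\,e^{-t\tau/8},\quad\eta_t=\frac{\delta_t}{d\ell},\quad f_t=f_{\eta_t},\quad\psi_t=f_{t+1}-f_t.$$

**Lemma 1.** *Each $f_t$ is differentiable and 1-strongly convex, and*
$$0\le f_t-f\le\delta_t,\qquad|\psi_t|\le\tau\delta_t/8,\qquad\psi_{t+1}-\psi_t\le\tau^2\delta_t/32.$$

*Proof.* The Hessian of $\Psi_\eta$ is a covariance matrix divided by $\eta$. By (3), $0\prec\nabla^2\Psi_\eta\preceq I/(T+1)$, so $f_\eta$ is 1-strongly convex.

Compare the integrand with the Gaussians of curvatures $T+1$ and $T+L$ centered at its mode, and take conjugates. This gives
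$$0\le\phi(\eta):=f_\eta(w)-f(w)\le\tfrac{\eta d}2\ln L.$$
By the implicit function theorem, $f_\eta(w)$ is smooth in $(w,\eta)$.

By the Gibbs variational formula, $\Psi_\eta(v)$ is jointly convex in $(v,\eta)$. Hence $\Psi_\eta^*(w)$ is concave in $\eta$, and $\phi''\le d/(2\eta)$. Taylor's formula at $\eta$, together with $\phi(2\eta)\ge0$ and $\phi(\eta/2)\ge0$, gives $|\phi'|\le d\ell$. So, as a function of $\ln\eta$, $\phi$ has first derivative at most $\eta d\ell$ in modulus and second derivative at most $2\eta d\ell$. The bounds on $\psi_t$ follow. ∎

**The outer scheme.** We discretize $\ddot w+2\dot w+\nabla^2f(w)\dot w+2\nabla F(w)=0$ implicitly. The method stores $\hat w_t,\hat u_t,\hat p_t,\hat y_t$ and the offset $o_t=(1+\tau)^{-t}(x^0-\hat w_0)$. At step $t$ it forms
$$b_t=\tfrac T{T+2}\big(\hat u_t+\hat p_t+(T+1)\hat w_t\big)$$
and finds approximations $\hat w_{t+1},\hat y_{t+1}$ to
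$$\begin{aligned}w_{t+1}&=\arg\min_w\big\{f_{t+1}(w)+\tfrac T2\|w\|^2-\langle b_t,w\rangle+\omega g(w+o_{t+1})\big\},\\ y_{t+1}&=\nabla g(w_{t+1}+o_{t+1}).\end{aligned}\tag{4}$$
It then sets
$$\hat u_{t+1}=\hat w_{t+1}+T(\hat w_{t+1}-\hat w_t),\qquad\hat p_{t+1}=b_t-T\hat w_{t+1}-\omega\hat y_{t+1}.$$

To start, $\hat w_0$ approximates the solution $w_0$ of
$$\nabla f_0(w_0)=\nabla f(x^0)-(T+\omega)(w_0-x^0).\tag{5}$$
The vector $\hat p_0$ is the right side of (5) evaluated at $\hat w_0$. We also take $\hat u_0=x^0$ and $\hat y_0=\nabla g(x^0)$.

For the analysis put $p_t=\nabla f_t(w_t)$, $x_t=w_t+o_t$, $y_t=\nabla g(x_t)$, $u_0=x^0$ and $u_{t+1}=w_{t+1}+T(w_{t+1}-w_t)$. Define the error
$$e_t=(\hat u_t-u_t)+(\hat p_t-p_t)+(T+1)(\hat w_t-w_t).$$
Drop the index $t$ and write a prime for $t+1$. The definitions and the optimality condition in (4) give
$$\begin{gathered}w'-w=\tau(u'-w'),\qquad x'-x=\tau(u'-x'),\\ (u'-u)+(p'-p)=-2\tau(p'+y')+\tau(w'-u')+e.\end{gathered}\tag{6}$$

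Relations (5), (6) and Lemma 1 are unaffected by shifting the origin or by moving an affine function between the summands. So in the analysis let $x^*=0$ and $f(0)=g(0)=0$, with $f,g\ge0$. Put
$$D_t=f_t(0)+f_t^*(p_t)\ge\tfrac12\|w_t\|^2,\qquad\mathcal E_t=f_t(w_t)+g(x_t)+\tfrac12D_t+\tfrac14\|u_t\|^2,$$
and $\mathcal V_t=\mathcal E_t+\frac T2\psi_t(w_t)+\delta_t/16$. Then $0\le\mathcal E_t\le\mathcal V_t\le\mathcal E_t+\delta_t/8$.

**Lemma 2.** *For every $t$,*
$$(1+\tfrac\tau2)\mathcal V_{t+1}+\tfrac1{2L}\|y_{t+1}-y_t\|^2\le\mathcal V_t+2\tau\delta_t+\tfrac T2\|e_t\|^2.$$

*Proof.* We use (6), Lemma 1, convexity, the smoothness of $g$, and the identity $\langle p',w'\rangle=f_{t+1}(w')+D'-f_{t+1}(0)$. They give
$$\begin{aligned}
g(x')-g(x)&\le\tau\langle y',u'\rangle-\tau g(x')-\tfrac1{2L}\|y'-y\|^2,\\
f_{t+1}(w')-f_t(w)&\le\tau\langle p',u'\rangle-\tau\big(f_{t+1}(w')+D'\big)+\tfrac98\tau\delta_t,\\
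\tfrac12(D'-D)&\le\tfrac12\langle p'-p,w'\rangle+\tfrac18\tau\delta_t,\\
\tfrac14(\|u'\|^2-\|u\|^2)&\le-\tfrac12\langle p'-p,u'\rangle-\tau\langle p'+y',u'\rangle+\tfrac\tau4(\|w'\|^2-\|u'\|^2)+\tfrac12\langle e,u'\rangle.
\end{aligned}$$
Add these inequalities. Since $\frac14\|w'\|^2\le\frac12D'$ and $\frac12\langle e,u'\rangle\le\frac\tau2\mathcal E'+\frac T2\|e\|^2$, we get
$$\mathcal E'-\mathcal E\le-\tfrac\tau2\mathcal E'-\tfrac T2\langle p'-p,w'-w\rangle-\tfrac1{2L}\|y'-y\|^2+\tfrac54\tau\delta_t+\tfrac T2\|e\|^2.$$
By convexity of $f_t$ and $f_{t+1}$,
$$\langle p'-p,w'-w\rangle\ge\psi_t(w')-\psi_t(w)\ge\psi_{t+1}(w')-\psi_t(w)-\tau^2\delta_t/32.$$
Substitute this and use $\mathcal E'\ge\mathcal V'-\delta_t/8$. ∎

**Gradient estimates with Gaussian noise.** The inner method needs noise of an exactly prescribed variance.

**Lemma 3.** *Let $G$ have a Lipschitz gradient with known constant, and let $v=\nabla G(x)-y$ with $x,y$ known. Let $\sigma,\rho>0$ and $0<s<1$. With $O(1/s+\|v\|^2/\sigma^2)$ scalar calls on average, one can produce a vector $v+\sigma\xi+e$, where $\xi$ is standard Gaussian and*
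$$\mathbb E\|e\|^2\le s(\|v\|^2+\rho^2).$$
*Values of $G$ alone suffice.*

*Proof.* Let $k_0=\lceil10/s\rceil$. Let $\varrho^2$ be the mean square of the inner products of $v$ with $k_0$ independent Gaussian vectors, and put $k=k_0+\lceil\varrho^2/\sigma^2\rceil$. Draw a Gaussian $d\times k$ matrix $Z$, measure $b=Z^\top v$, and return
$$\frac\varrho{\sqrt k}\,\frac{Zb}{\|b\|}+\sqrt{\sigma^2-\varrho^2/k}\;\xi'$$
with a fresh Gaussian $\xi'$. If $b=0$, read $b/\|b\|$ as a fixed unit vector. The case $v=0$ is then immediate.

For $v\ne0$ we have $Zb/\|b\|=\chi_kv/\|v\|+\xi_\perp$. Here $\chi_k$ has the chi distribution and $\xi_\perp$ is standard Gaussian on $v^\perp$. Add and subtract $\nu v/\|v\|$ with an independent $\nu\sim N(0,1)$. The output becomes $\alpha v+\sigma\xi$ with
$$\alpha=\frac{\chi_{k_0}}{\sqrt{k_0}}\cdot\frac{\chi_k-\nu}{\sqrt k}.$$
Condition on the first sample and use $\mathbb E\chi_j\ge\sqrt j(1-1/j)$. This gives $\mathbb E(\alpha-1)^2\le5/k_0\le s/2$.

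With values only, finite differences give $\varrho$ and $b$ within any prescribed $\epsilon'$. Define $k$ and the output from the computed quantities. The extra error is at most
$$\epsilon'\frac{|\chi_k-\nu|}{\sqrt k}+2\epsilon'\frac{\|Z\|}{\sqrt k}\Big(1+\frac{\chi_{k_0}}{\sqrt{k_0}\,\chi_k}\Big).$$
Its $L^2$ norm is $O(\sqrt d\,\epsilon')$ uniformly in $v$, so a small $\epsilon'$ suffices. ∎

**The inner method.** Problem (4) is solved by a system of Langevin particles whose number doubles from round to round.

**Lemma 4.** *Let $1\le\Lambda\le M$. Let $H$ be 1-strongly convex and $M$-smooth. Let $G$ be $1/M$-strongly convex and $\Lambda$-smooth, with $\operatorname{tr}\nabla^2G\le d/(128\Lambda)$. Suppose that $y_*=\nabla G(w_*)$ and that $w_*$ is the mean of*
$$\pi\propto\exp\big(-(H+\langle y_*,\cdot\rangle)/\eta\big).$$
*Start from a pair at unknown distance $r_0$ from $(w_*,y_*)$. For any integer $J\ge1$, one can reach mean squared distance at most $4^{-J}r_0^2+20\cdot2^{-J}\eta d$. This takes $(2^JM)^{O(1)}$ gradients of $H$ and, on average,*
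$$O\Big(d\ln(2\Lambda)\Big(J+\frac{r_0^2}{\eta d}\Big)\Big)+(2^JM)^{O(1)}$$
*scalar calls to $G$.*

*Proof.* We describe one round with $K$ particles. Let its input $(w,y)$ be at distance $r$ from $(w_*,y_*)$. Put $\rho^2=\eta d/K$ and $S=r^2+\rho^2$. The step $s$ is chosen below. Let $a_k=\Lambda(1-s/4)^k$, and let $n$ be the first index with $a_n\le1/(128\Lambda)$.

Start with $x_0=w$. For $k<n$, apply Lemma 3 independently $K$ times to $v_k=\nabla G(x_k)-y$ with $\sigma^2=2\eta/s$. Call the results $\hat v_k^i$. With bars denoting averages over $i$, set
$$z_{k+1}^i=z_k^i-s\big(\nabla H(z_k^i)+y+\hat v_k^i\big),\qquad x_{k+1}=x_k+s\big(\bar z_k-x_k-a_k\bar{\hat v}_k\big).$$
The initial particles come from a warm-up. It starts all particles at $w$ and makes $\lceil2s^{-1}\ln K\rceil$ particle steps with $\hat v^i$ replaced by pure noise $\sigma\xi^i$. The round returns $\bar z_n$ and $\nabla G(x_n)$, the latter computed within $\rho$ by $O(d)$ calls.

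*Coupling.* Given the past, the noise vectors $\xi_k^i$ are independent and standard Gaussian. So, on an enlarged probability space, the $\sqrt s\,\xi_k^i$ are increments of independent Brownian motions $B^i$. Let $\zeta^i$ solve
$$d\zeta^i=-(\nabla H(\zeta^i)+y_*)\,dt-\sqrt{2\eta}\,dB^i,$$
started from independent samples of $\pi$ when the warm-up begins. At each time the $\zeta^i$ are independent with law $\pi$.

Put $\Gamma(x)=G(x)-G(w_*)-\langle y_*,x-w_*\rangle$. Applying (3) to each particle in turn, and then (2), gives
$$\mathbb E\Gamma(\bar\zeta)\le\frac{\rho^2}{256\Lambda},\qquad\mathbb E\|\bar\zeta-w_*\|^2\le\rho^2.\tag{7}$$
Let $P_k=\frac1{2K}\sum_i\|z_k^i-\zeta_k^i\|^2$, $V_k=P_k+\Gamma(x_k)$ and $q_k=\nabla\Gamma(x_k)$. Write $\Pi$ for universal polynomials in $M$ and $K$.

*One step.* The second moments of $x_k-w_*$, $\bar z_k-w_*$, $q_k$ and $v_k$ are at most $\Pi\cdot(\mathbb EV_k+S)$. Integration by parts gives $\mathbb E_\pi\|\nabla H+y_*\|^2\le\eta Md$. Hence the mean squared displacement of $\zeta^i$ within a step is at most $\Pi s\rho^2$. The Gaussian increments cancel in $z^i-\zeta^i$, so
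$$z_{k+1}^i-\zeta_{k+1}^i=z_k^i-\zeta_k^i-s\big(\nabla H(z_k^i)-\nabla H(\zeta_k^i)+q_k\big)+\text{error},$$
where the error has second moment at most $\Pi s^3(\mathbb EV_k+S)$. Strong convexity of $H$ now gives
$$\mathbb EP_{k+1}\le\mathbb E\big[(1-2s)P_k-s\langle q_k,\bar z_k-\bar\zeta_k\rangle\big]+\Pi s^{3/2}(\mathbb EV_k+S).\tag{8}$$
The Gaussian part of the step in $x$ has covariance $(2a_k^2\eta s/K)I$. Smoothness and (2) give
$$\mathbb E\Gamma(x_{k+1})\le\mathbb E\big[\Gamma(x_k)+s\langle q_k,\bar z_k-x_k-a_kv_k\rangle\big]+\frac{sa_k^2\rho^2}{128\Lambda}+\Pi s^{3/2}(\mathbb EV_k+S).\tag{9}$$
Choose $s=(1024\Lambda\Pi)^{-2}$.

*Warm-up.* During the warm-up, (8) holds with $V_k=P_k$ and $q_k=y-y_*$. It yields $\mathbb EP_{k+1}\le(1-s/2)\mathbb EP_k+sS$. Initially $\mathbb EP\le KS$, so the warm-up ends with $\mathbb EP\le3S$. Since $\Gamma(w)\le\Lambda r^2/2$, the main phase begins with $\mathbb EV_0\le4a_0S$.

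*Main phase.* Add (8) and (9). Use (7), the bounds $1/(128\Lambda)<a_k\le\Lambda$, and
$$\langle q_k,\bar\zeta_k-x_k\rangle\le\Gamma(\bar\zeta_k)-\Gamma(x_k),\qquad\langle q_k,v_k\rangle\ge\tfrac12(\|v_k\|^2-r^2).$$
The result is
$$\mathbb EV_{k+1}\le(1-\tfrac s2)\mathbb EV_k+sa_kS-\tfrac{sa_k}2\mathbb E\|v_k\|^2.$$
By induction, $\mathbb EV_k\le4a_kS$. Dividing by $a_k$ and summing gives
$$\sum_{k<n}s\,\mathbb E\|v_k\|^2\le2(4+ns)S=O(S\ln2\Lambda).$$

Since $K/\eta=d/\rho^2$, the round costs $O(d\ln(2\Lambda)S/\rho^2)+(2KM)^{O(1)}$ scalar calls on average. Its output has mean squared distance at most
$$4\Lambda\mathbb EV_n+4\rho^2\le r^2/4+5\rho^2.$$
Run the rounds with $K=2^j$ for $j=0,\dots,J-1$. By induction $\mathbb Er_j^2\le4^{-j}r_0^2+20\cdot2^{-j}\eta d$. Summing the costs completes the proof. ∎

**The total count.** The optimality condition in (4) reads $w_{t+1}=\nabla\Psi_{\eta_{t+1}}(b_t-\omega y_{t+1})$. So Lemma 4 applies with
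$$H=\tau(h-\langle b_t,\cdot\rangle),\quad G=\tau\omega\,g(\cdot+o_{t+1}),\quad\eta=\tau\eta_{t+1},\quad\Lambda=1+2L\tau^2,\quad M=O(L).$$
The trace condition holds because $2\beta\tau^2(1+2L\tau^2)\le1/128$. We start the inner method from $(\hat w_t,\tau\omega\hat y_t)$.

We show by induction that some $J=O(\ell)$ ensures
$$\mathbb E\mathcal V_t\le12\delta_t,\qquad\mathbb E\big(\|\hat w_t-w_t\|^2+\|\hat y_t-y_t\|^2\big)\le\tau^4\delta_t/C_1,\tag{10}$$
where $C_1$ is a large absolute constant.

At $t=0$, equation (5) and $\|x^0\|^2\le\Delta$ give $\langle p_0,w_0\rangle\le\delta_0/4$. Hence $f_0(w_0)+D_0\le\frac54\delta_0$ and $\|w_0\|^2=O(\delta_0)$. Equation (5) has the form (4), with the known function $\frac12\|\cdot-x^0\|^2$ in place of $g$. So Lemma 4 finds $w_0$ with mean squared error $\delta_0L^{-C}$, for any fixed $C$, without calling $g$. This gives (10) at $t=0$, also when $\hat y_0$ is computed by sufficiently fine differences.

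Suppose (10) holds up to $t$. We have $e_0=(1-\omega)(\hat w_0-w_0)$ and, for $t\ge1$,
$$e_t=(T+2)(\hat w_t-w_t)-T(\hat w_{t-1}-w_{t-1})-\omega(\hat y_t-y_t).$$
Thus $\mathbb E\|e_t\|^2\le2\tau^2\delta_t$. Put $\nu_t=\mathbb E\mathcal V_t/\delta_t$ and $Y_t=\mathbb E\|y_{t+1}-y_t\|^2/\delta_t$. Lemma 2 gives
$$(1+\tau/4)\nu_{t+1}+Y_t/(2L)\le\nu_t+3\tau.\tag{11}$$
Hence $\nu_{t+1}\le12$ and $Y_t=O(L)$. By (6), the inner method starts at mean squared distance
$$\mathbb Er_0^2\le C(\tau^2+\tau^4Y_t)\delta_t.$$
So $J=O(\ell)$ rounds restore the second inequality in (10).

Step $t$ costs $O(d\ell^2(1+\tau^3Y_t))+L^{O(1)}$ scalar calls on average. By (11), $\sum_{t<N}Y_t\le2L(12+3\tau N)$. Since $L\le T^4$, any $N\ge T$ steps cost $O(d\ell^2N)+L^{O(1)}N$ calls. Finally, (10) gives
$$\mathbb EF(\hat w_N)-F^*\le L\,\mathbb E\|\hat w_N\|^2=O(L\delta_N),$$
so $N=O(T\ln(L/\varepsilon))$ suffices. In the original units we have proved the following.

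**Theorem 1.** *For $0<\varepsilon\le1/2$, problem (1) can be solved with accuracy $\varepsilon$ using $\kappa^{O(1)}\ln(1/\varepsilon)$ gradient calls to $f$ and, on average,*
$$O\Big(d\,\Big(\frac{\beta L}{\mu^2}\Big)^{1/4}\ln^2\!\kappa\,\ln\frac\kappa\varepsilon\Big)+\kappa^{O(1)}\ln\frac1\varepsilon$$
*scalar calls to $g$. Either values alone or directional derivatives alone suffice.*

### The lower bound

We now take $\beta=\mu=1$ and use fresh notation. Assume $\kappa\ge C$ and $d\ge C\kappa^3$. Put
$$T=\lfloor(\kappa/3072)^{1/4}\rfloor\ge2,\quad c=\frac1{2T},\quad B=4T,\quad\lambda=48T^2,\quad M=2\lambda B^2,\quad\theta=\frac1{16M}.$$

**The instance.** Fix a subspace $E\subset\mathbb R^d$ of dimension $2D$, where $D=\lfloor d/3\rfloor$. Let $V\subset E$ be a uniformly random subspace of dimension $D$, and let $V'$ be its orthogonal complement in $E$. Given $V$, draw independent uniform orthonormal systems
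$$u_1,\dots,u_T\in V,\qquad m_1,\dots,m_T\in V',\qquad p_1,\dots,p_{T+1}\in E^\perp.$$
Put $a_t=u_t+Bm_t$ and
$$\begin{aligned}
g(x)&=\tfrac1{16}\|x\|^2+\tfrac\lambda2\sum_{t=1}^T\big(\langle p_t-a_t,x\rangle-\theta\|x\|\big)_+^2,\\
f(x)&=\tfrac9{16}\|x\|^2-4T\langle p_1,x\rangle+\tfrac{\lambda B^2}2\|P_{V'}x\|^2+W(x),\\
W(x)&=\max_{\alpha,y}\Big\{\sum_{t=1}^T\alpha_t\big(\langle u_t-p_{t+1},x\rangle-\tfrac1\lambda-\theta\|x\|\big)+\langle y,x\rangle-\frac{\|\alpha\|^2+\|y\|^2}{2\lambda}\Big\}.
\end{aligned}$$
The maximum is over $\alpha\in\mathbb R_+^T$ and $y\in V$ such that
$$\|y\|+c\sum_t\alpha_t\le1/c,\qquad\langle y,u_t\rangle\le1\quad(t\le T).$$

The function $W$ reveals $p_{t+1}$ only to a query whose correlation with $u_t$ exceeds $c$. The function $g$ shows $u_t$ only under the much larger mask $Bm_t$.

**Regularity.** Both $W$ and the sum in $g$ have the form $\Phi(x,\theta\|x\|)$, where $\Phi$ is convex, $M$-smooth and has $\nabla\Phi(0)=0$. For $x\ne0$,
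$$0\le\|x+h\|-\|x\|-\langle x,h\rangle/\|x\|\le\|h\|^2/(2\|x\|).$$
The derivative of $\Phi$ in its last argument is at most $2M\|x\|$ in modulus. So the Bregman divergence of the composition differs from that of $\Phi$ by at most $M\theta\|h\|^2=\|h\|^2/16$. At $x=0$ the two coincide.

It follows that $g$ is convex, $f$ is 1-strongly convex, and both are $2M$-smooth, with $2M\le\kappa$. Suppose also that every coordinate of every $p_t-a_t$ is at most $\theta$ in modulus. Then the coordinate smoothness constants of $g$ are at most $4\lambda T\theta^2+\frac14\le1$.

**The gap.** We have $F(0)=0$. At $\bar x=\sum_tu_t+\sum_tp_t$ the sum in $g$ vanishes and $W(\bar x)\le T$. Hence $F^*\le-\frac74T+\frac58$. By symmetry $F^*$ is not random, and we take $x^0=0$ and $\Delta=-F^*$.

For a lower estimate, take $\alpha_t=4T$ and $y=0$ in $W$. Apply the inequality $\frac\lambda2z_+^2\ge4Tz-8T^2/\lambda$ to each term of the sum in $g$ and to each $z=B\langle m_t,x\rangle$. The linear terms telescope, and
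$$F(x)\ge\tfrac58\|x\|^2-4T\langle p_{T+1},x\rangle-8T^2\theta\|x\|-\tfrac T2-\tfrac1{12}.$$
Put $\theta'=\theta/(2B)$. If $|\langle p_{T+1},x\rangle|\le\theta'\|x\|$, then $F(x)\ge-\frac T2-\frac14\ge\frac12F^*$. That is,
$$F(x)-F^*\ge\Delta/2.\tag{12}$$

**Truncation.** Let $g^t$ keep only the terms with index at most $t$. Let $f^t$ be obtained by fixing $\alpha_s=0$ and dropping the constraints $\langle y,u_s\rangle\le1$, for all $s\ge t$. The maximizing $y$ then lies in the span of $u_1,\dots,u_{t-1}$ and $P_Vx$. So the answer of $f^t$ at $x$ is determined by these vectors and $p_1,\dots,p_t$. Write $V_t$ for the part of $V$ orthogonal to $u_1,\dots,u_{t-1}$.

**Lemma 5.** *Suppose that $|\langle p_s,x\rangle|+|\langle a_s,x\rangle|\le\theta\|x\|$ for all $s>t$, with $a_{T+1}=0$. Then $g$ and $g^t$ have the same value and gradient at $x$. If moreover $\langle u_s,x\rangle\le c\|P_{V_t}x\|$ for all $s\ge t$, the same holds for $f$ and $f^t$.*

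*Proof.* The first claim is immediate. For the second, put $v=P_{V_t}x$. Let $(\alpha,y)$ be feasible for either maximization, and put $A=\sum_{s\ge t}\alpha_s$ and $y_\perp=P_{V_t}y$. Set $\alpha_s=0$ for $s\ge t$. Replace $y_\perp$ by $(\|y_\perp\|+cA)v/\|v\|$, or by zero if $v=0$.

The norm of $y$ grows by at most $cA$, and the new $y$ has $\langle y,u_s\rangle\le c^{-1}c=1$ for $s\ge t$. So the new pair is feasible for both problems.

Removing the $\alpha_s$ loses at most $A(c\|v\|-1/\lambda)$ in the objective. The term $\langle y,x\rangle$ gains at least $cA\|v\|$. The quadratic term in $y$ loses at most $A/\lambda$. So the objective does not decrease. By strict concavity the two maximizers coincide, and hence so do the values and gradients. ∎

Put $n_g=\lfloor D/200\rfloor$ and $n_f=\lfloor D/(C_2T^3)\rfloor$ with a large constant $C_2$. Consider a method that makes at most $n_f$ gradient calls and fewer than $Tn_g$ scalar calls, and fix its random bits. A new *stage* begins after every $n_g$ scalar calls. Run the method against $(f^t,g^t)$ during stage $t$. We show that, with high probability, this run coincides with the true one.

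**Later vectors.** Up to the end of stage $t$, the run depends only on $V$ and the vectors with index at most $t$. Given these, each later vector is uniform on the unit sphere of a subspace of dimension at least $D/2$. Its inner product with a query exceeds, in modulus, $\theta'$ times the norm of the query's projection on that subspace with probability at most $2e^{-D\theta'^2/4}$.

Apply this to all queries, to the output, and (with $t=0$) to the coordinate vectors. There are $O(T^2d)$ events, while $\theta'^{-2}=O(T^{10})$ and $d\ge CT^{12}$. So with probability at least $7/8$ none occurs. Then the instance has the stated regularity and the output satisfies (12). All hypotheses of Lemma 5 also hold, except possibly the one on $u_t$ itself.

**The current vector.** During stage $t$, let $X$ be the span of $u_s,m_s$ for $s<t$ and of $P_Vx,P_{V'}x$ for all gradient queries $x$ made so far. Let $X^+$ be its value at the end of the stage. For a gradient query of stage $t$ we have $P_{V_t}x\in X^+$. So the remaining hypothesis follows from the next lemma.

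**Lemma 6.** *With probability at least $1-1/(8T)$, $\|P_{X^+}u_t\|\le c$.*

*Proof.* We first bound the mask. Condition on $V$, all $p_s$, all $u_s$, and $m_1,\dots,m_{t-1}$. Then $m_t$ is uniform on the unit sphere of a space of dimension at least $D/2$. Until the stage ends, the run sees it only through at most $2n_g$ adaptively chosen inner products. These determine $X^+$, which contributes at most $n_f$ further directions in that space.

The coordinates of a uniform unit vector in an adaptively chosen orthonormal system have the same law as in a fixed one. Since $2n_g+n_f\le D/64$,
$$\|P_{X^+}m_t\|\le1/4\tag{13}$$
with probability $1-e^{-\Omega(D)}$.

Now we condition differently. Fix the $p_s$. An observer is shown $a_s$ when stage $s$ begins, $u_s$ and $m_s$ when it ends, and $P_Vx$ at every gradient call. These data determine all truncated answers.

The law of $\Xi=(V,(u_s),(m_s))$ is invariant under the orthogonal group of $E$. Conditioning an invariant law on an equivariant observation leaves it invariant under the stabilizer of the observed value. To see this, write $\Xi=O\Xi_0$ with $O$ Haar distributed, and multiply $O$ on the right by a Haar element of the stabilizer of the observation at $\Xi_0$. By induction, the observer's conditional law of $\Xi$ is invariant under all orthogonal maps of $E$ that fix $X+\mathbb Ra_t$ pointwise.

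Consider a gradient call of stage $t$ that enlarges $X$. Let $e$ be the unit vector along $P_Ex-P_Xx$. Put $a'=a_t-P_Xa_t$ and write
$$e=\gamma a'/\|a'\|+e',\qquad e'\perp X+\mathbb Ra_t.$$
By the invariance, the pair $(\langle u_t,e'\rangle,\|P_Ve'\|)$ is distributed as if the direction of $e'$ were uniform in $E\ominus(X+\mathbb Ra_t)$ and independent of $\Xi$. This space has dimension between $D$ and $2D$, and it meets $V$ in dimension at least $0.9D$. Hence $\mathbb E\langle u_t,e'\rangle^2\le1/D$, and
$$\|P_Ve'\|^2\ge\|e'\|^2/3\tag{14}$$
with probability $1-e^{-\Omega(D)}$.

Suppose that (13) holds, and that (14) holds at all such calls. Then $\|a'\|\ge0.96B$ and $\|P_{X^+}a_t\|\le0.28B$. The successive vectors $e$ are orthonormal and lie in $X^+$, so $\sum\gamma^2\le1/9$. Since $X$ is invariant under $P_V$, we have $P_Va'=u_t-P_Xu_t$, a vector of norm at most one. Therefore
$$\|P_Ve\|\ge\sqrt{8/27}-\frac1{3\cdot0.96B}\ge\frac12,\qquad|\langle u_t,e\rangle|\le\frac{|\gamma|}{0.96B}+|\langle u_t,e'\rangle|.$$

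The call increases $\|P_Xu_t\|^2$ by $\langle u_t,e\rangle^2/\|P_Ve\|^2$. Let $X^-$ be the value of $X$ at the start of the stage. Summing over the calls,
$$\|P_{X^+}u_t\|^2\le B^{-2}+\|P_{X^-}u_t\|^2+8\sum\langle u_t,e'\rangle^2.$$
Here $B^{-2}=c^2/4$. Given $V$ and the earlier vectors, $X^-$ is fixed and $u_t$ is uniform on the sphere of $V_t$, so $\mathbb E\|P_{X^-}u_t\|^2\le2n_f/D$. The last two terms thus have total expectation at most $10n_f/D$. By Markov's inequality they exceed $3c^2/4$ with probability at most $54T^2n_f/D$.

The total failure probability is at most $54/(C_2T)+(n_f+1)e^{-\Omega(D)}\le1/(8T)$. ∎

So with probability at least $3/4$ the instance is admissible, the two runs coincide, and (12) holds at the output. Averaging over the method's random bits, we find one admissible instance on which (12) holds with probability at least $3/4$.

Finally, suppose a method makes at most $n_f/10$ gradient calls and $Tn_g/10$ scalar calls on average. Stopping it at the above limits changes its output with probability at most $1/5$. On some instance its mean error therefore exceeds $\Delta/4$. Rescaling to general $\mu$, we obtain the following.

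**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\beta=\mu$, $\kappa\ge C$ and $d\ge C\kappa^3$. Suppose a randomized method has accuracy $1/4$ on every problem (1), and makes at most $d/(C\kappa)$ gradient calls on average on each. Then on some problem it makes at least $d\kappa^{1/4}/C$ scalar calls on average. This remains true if all coordinate smoothness constants of $g$ are required to be at most $\mu$.*

For $\beta=\mu$, fixed $\varepsilon\le1/4$ and $d$ above a fixed power of $\kappa$, the two theorems match up to a factor $O(\ln^3\kappa)$.

A partial derivative is a special scalar call, so Theorem 2 shows that the condition $\beta\ge L_f$ in [2] cannot be dropped. With $f=\frac\mu2\|x\|^2$ the same $g$ would cost only $\tilde O(d)$ calls. For general $f$, a number of gradient calls that does not grow with $d$ cannot restore this rate.

Three questions remain open here:

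- The gradient count in Theorem 1 is a large power of $\kappa$. We do not know whether it can be lowered to $\tilde O(\sqrt\kappa)$.
- For $\beta>\mu$ we have no matching lower bound.
- The method uses Gaussian directions, so Theorem 1 does not cover an oracle limited to partial derivatives.

## 3. Application

Suppose that $f$ is merely convex, $\|x^0-x^*\|\le R$, and a mean absolute error $\varepsilon_0\le LR^2$ is required. Add $\frac\mu2\|x-x^0\|^2$ to $f$ with $\mu=\varepsilon_0/R^2$, and solve the new problem to within $\varepsilon_0/2$. Assume that $\operatorname{tr}\nabla^2g\le d\varepsilon_0/R^2$ and that $d$ exceeds a fixed power of $1+LR^2/\varepsilon_0$. Then Theorem 1 requires
$$\tilde O\big(d\,(LR^2/\varepsilon_0)^{1/4}\big)$$
values of $g$ and a dimension-free number of gradients of $f$.

As an example, consider the regularized generalized linear model
$$F(x)=f(x)+\frac1m\sum_{k=1}^mg_k(\langle a_k,x\rangle)\to\min_{x\in\mathbb R^d},$$
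where only the total value of the data term can be requested. Let $f$ be $L$-smooth and $\mu$-strongly convex, for instance a positive definite quadratic form available through matrix-vector products. Let $0\le g_k''\le\gamma$ and $\|a_k\|^2\le s$, with $\gamma s\le L$.

The Hessian of the data term has trace at most $\gamma s$. So the trace condition holds with $\beta=\mu$ as soon as $d\ge\kappa$, and Theorem 1 applies. Table 1 compares the estimates. Its last row refers to the whole class (1), not to this particular model.

**Table 1.** Comparison of algorithms for $\beta=\mu$ and $d$ above a fixed power of $\kappa$. Logarithmic factors are omitted.

| Algorithm | Gradients of $f$ | Scalar calls to $g$ | Reference |
|---|---|---|---|
| Fast gradient method with assembled gradients | $\kappa^{1/2}$ | $d\kappa^{1/2}$ | classical |
| Sliding with a derivative-free inner method | $\kappa^{1/2}$ | $d\kappa^{1/2}$ | [1, 2] |
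| Scheme (4) with Lemma 4 | $\kappa^{O(1)}$ | $d\kappa^{1/4}$ | Theorem 1 |
| Any randomized method | at most $d/(C\kappa)$ | $\Omega(d\kappa^{1/4})$ | Theorem 2 |
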